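\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\CGP}{C_{\mathrm{GP}}}
\newcommand{\tW}{\widetilde{W}}

\title{Arbitrarily Varying Channels with a State-Myopic Encoder and Little or No Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a finite-alphabet arbitrarily varying channel, without cost constraints, whose encoder sees the jamming sequence non-causally through a noisy channel. Budkuley and Jaggi found its capacity $C^*$ under unlimited shared randomness. At every rate in $(0,C^*)$ we find, up to an exponentially small term, the least error probability attainable with a shared key of $K$ values and a decoding list of size $L$. It is an explicit function of $K$, $L$ and one integer $\sigma$, defined by single-letter linear conditions. The formula holds for stochastic encoders under maximum or average error, and for deterministic encoders under average error. It also holds for deterministic encoders under maximum error, provided no two states yield one and the same observation with probability one. In all these cases the capacity without shared randomness is $C^*$ if $\sigma=0$, and zero otherwise. In particular, deterministic codes achieve $C^*$ under maximum error whenever the observation channel has linearly independent rows. We also show that $C^*$ is the capacity against the worst i.i.d.\ jammer, and that a strong converse holds above $C^*$.
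\end{abstract}

\section{Introduction}\label{sec:intro}
A sender wishes to convey a message $M$ across a memoryless channel $W_{Y|X,S}$ whose state sequence $\mb S$ is picked by a jammer. The jammer knows the code but does not see the transmission. Before transmitting, the sender is shown the output $\mb Z$ of a discrete memoryless channel (DMC) $P_{Z|S}$ with input $\mb S$. This is the arbitrarily varying channel (AVC) with a \emph{state-myopic} encoder of Budkuley and Jaggi~\cite{BJ}. We ask how reliably one can communicate over it when sender and receiver share little or no randomness.

For an encoder with no state information, the randomized coding capacity is due to Blackwell, Breiman and Thomasian~\cite{BBT}. Ahlswede~\cite{A78} showed that the average-error capacity of deterministic codes is either this value or zero. Symmetrizability decides between the two~\cite{Eric,CN}, and its higher-order version decides which list sizes suffice~\cite{BNP,Hughes}. Boche, Schaefer and Poor~\cite{BSP} studied list codes with non-vanishing error. For symmetrizable channels, Boche and N\"otzel~\cite{BN} placed the number of key values needed for error $\epsilon$ between $1/(2\epsilon)$ and roughly $\log|\mc S|/(E\epsilon)$, where $E$ is an error exponent that depends on the rate.

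For independent and identically distributed (i.i.d.) states, the capacity with non-causal state information was found by Gel'fand and Pinsker~\cite{GP}; see~\cite{CC} for noisy information. Ahlswede~\cite{A86} treated an adversarial state that the encoder knows exactly, and showed that shared randomness does not raise the capacity. For exact causal knowledge, Pereg and Steinberg~\cite{PS} gave a sufficient condition for the same conclusion, namely that a channel of Shannon strategies~\cite{Shannon} be non-symmetrizable. For the state-myopic encoder, the main theorem of~\cite{BJ} gives the randomized coding capacity $C^*$. That paper also shows that $n^2$ key values suffice at block length $n$, and that the capacity of stochastic encoders is $C^*$ if it is positive. It leaves open when that capacity is zero, and what deterministic codes can achieve.

We sharpen the main theorem of~\cite{BJ} to a formula for the optimal error probability below $C^*$, valid for every key size $K$ and list size $L$. For example, with unique decoding and $K\ge\sigma$ the error is $\sigma/(2K)$ up to an exponentially small term. Here $\sigma$ counts the encoders that the jammer can imitate when it must forge their observations as well as their inputs. As far as we know, the exact dependence on $K$ is new even without state information. Taking $K=1$ settles the first open question, and settles the second under average error. It also settles the second under maximum error, unless two states yield the same observation with probability one. The excluded case contains Shannon's zero-error problem~\cite{A70}, and we do not solve it.

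The classical symmetrizability test, applied to Shannon strategies, can give the wrong answer here (Section~\ref{sec:disc}). Our encoder instead sends a random pilot, and then a list-decodable header that reports what it sent \emph{and what it observed} during the pilot. The decoder compares rival reports by a test of the kind used in~\cite{CN,Hughes}. The header also names a code for the message, as in Ahlswede's elimination technique~\cite{A78}, and the key is used to prune the list, as in~\cite{Langberg}. Finally, the header can veto rival headers. The veto lets us remove the encoder's randomness even under maximum error.

Section~\ref{sec:setup} describes the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Special cases appear in Section~\ref{sec:disc}. Two coding lemmas are proved in the Appendix.

\section{Notation and Problem Setup}\label{sec:setup}
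\subsection{Notation}
All alphabets are finite. Sequences are in boldface, $[N]=\{1,\dots,N\}$, $t^+=\max(t,0)$, and $\log$ is to base $2$. We write $\mc P(\mc X)$ for the distributions on $\mc X$, $[P]_Y$ for a marginal, $T_{\mb x,\mb y}$ for a joint type, and $\|\cdot\|$ for the $l_1$ norm. For a function $F$ of letters, $F^n$ is its product over $n$ positions. A quantity is \emph{exponentially small} if it is at most $e^{-cn}$ for $n\ge n_0$, where $c>0$ and $n_0$ depend only on the two channels and the rate.

We use two consequences of Hoeffding's inequality~\cite{Hoeffding}. If $\zeta_i\in[0,1]$ are independent, $0\le\alpha_i\le\alpha$ and $\sum_i\alpha_i\le1$, then
\begin{equation}\label{eq:H1}
\bbP\Big(\Big|\sum_i\alpha_i(\zeta_i-\mathbb E\zeta_i)\Big|>\alpha^{1/3}\Big)\le2\exp(-2\alpha^{-1/3}).
\end{equation}
If $T$ is the type of $N$ independent letters from an alphabet of size $d$, then
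\begin{equation}\label{eq:H2}
\bbP(\|T-\mathbb ET\|>\delta)\le2^de^{-N\delta^2/2}.
\end{equation}

\subsection{Problem Setup}
Write $W=W_{Y|X,S}$. There are no input or state constraints. An $(n,R,K,L)$ \emph{code} has message set $\mc M=[\lceil2^{nR}\rceil]$ and a key $\Theta\in[K]$ with a distribution $p$ of the designer's choice. The key is shared by encoder and decoder and hidden from the jammer. For each key value $k$ there is a stochastic encoder $\Psi_k(\mb x|m,\mb z)$ and a decoder that outputs a set $\phi_k(\mb y)$ of at most $L$ messages. The encoder is \emph{deterministic} if every $\Psi_k(\cdot|m,\mb z)$ is a point mass. Put
\begin{align}
\err(k,m,\mb x,\mb s)&=\sum_{\mb y:\,m\notin\phi_k(\mb y)}W^n(\mb y|\mb x,\mb s),\nonumber\\
P_e(m,\mb s)&=\sum_{k,\mb z,\mb x}p(k)P_{Z|S}^n(\mb z|\mb s)\Psi_k(\mb x|m,\mb z)\,\err(k,m,\mb x,\mb s).\label{eq:Pe}
\end{align}
The \emph{maximum error} is $\max_{m,\mb s}P_e(m,\mb s)$. The \emph{average error} is $\max_{\mb s}|\mc M|^{-1}\sum_mP_e(m,\mb s)$.

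Let $\eps_s(n,R,K,L)$ and $\eps_d(n,R,K,L)$ be the least maximum errors with stochastic and deterministic encoders. Let $\bar\eps_s$ and $\bar\eps_d$ be the least average errors. The smallest of the four is $\bar\eps_s$. The capacities $C_s,C_d,\bar C_s,\bar C_d$ are the suprema of the rates $R\ge0$ at which the respective errors tend to zero with $K=L=1$. The randomized coding capacity $C_r$ is defined in the same way from $\eps_d$, with $L=1$ and $K$ unrestricted.

\section{The Main Results}\label{sec:results}
Let $\mc Q(P_Z)=\{Q\in\mc P(\mc S):[QP_{Z|S}]_Z=P_Z\}$, and let $\mc P^Q(\mc Z)$ consist of the $P_Z$ for which this set is non-empty. Evaluate mutual informations under $QP_{Z|S}P_{U|Z}\mb 1_{\{X=x(U,Z)\}}W$. Theorem~1 of~\cite{BJ} states that $C_r$ equals
\begin{equation}\label{eq:Cstar}
C^*=\min_{P_Z\in\mc P^Q(\mc Z)}\ \max_{P_{U|Z},\,x(\cdot,\cdot)}\ \min_{Q\in\mc Q(P_Z)}\big[I(U;Y)-I(U;Z)\big].
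\end{equation}
The capacity against an i.i.d.\ jammer with known law $Q$ is~\cite{GP,CC}
\begin{equation}\label{eq:CGP}
\CGP(Q)=\max_{P_{U|Z},\,x(\cdot,\cdot)}\big[I(U;Y)-I(U;Z)\big].
\end{equation}

Let $\mc A=\mc X\times\mc Z$. For $a=(x,z)\in\mc A$ put $G(a,y|s)=P_{Z|S}(z|s)W(y|x,s)$. For $\ell\ge1$, an \emph{$\ell$-symmetrizer} is a function $J:\mc S\times\mc A^\ell\to[0,\infty)$, not identically zero, such that
\begin{equation}\label{eq:F}
F_J(a_0,\dots,a_\ell,y):=\sum_sJ(s,a_1,\dots,a_\ell)\,G(a_0,y|s)
\end{equation}
is invariant under all permutations of $a_0,\dots,a_\ell$. Its existence is a linear feasibility problem. Let $\sigma$ be the supremum of the $\ell$ for which one exists, with $\sigma=0$ if there is none. Summing $J$ over $a_2,\dots,a_\ell$ gives a $1$-symmetrizer, so $\sigma=0$ exactly when there is no $1$-symmetrizer. For finite $\sigma$ define
\begin{equation}\label{eq:rho}
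\rho(K,L)=\max_{\substack{\ell_1,\dots,\ell_K\in\mathbb Z_{\ge0}\\ \ell_1+\dots+\ell_K=\sigma}}\ \frac1K\sum_{k=1}^K\Big(1-\frac L{\ell_k+1}\Big)^+ .
\end{equation}

\begin{theorem}\label{thm:main}
\emph{(a)} We have $C^*=\min_Q\CGP(Q)$. If $R>C^*$ and $L$ is fixed, then $\inf_K\bar\eps_s(n,R,K,L)\to1$.

\emph{(b)} If $0<R<C^*$, then $\sigma<\infty$, and there are $c>0$ and $n_0$ such that
\begin{equation}\label{eq:main}
\big|\eps(n,R,K,L)-\rho(K,L)\big|\le e^{-cn}\qquad\text{for all }n\ge n_0\text{ and all }K,L\ge1,
\end{equation}
both for $\eps=\eps_s$ and for $\eps=\bar\eps_s$.
\end{theorem}

Call $P_{Z|S}$ \emph{merging} if $P_{Z|S}(z|s)=P_{Z|S}(z|s')=1$ for some $z$ and some $s\ne s'$. The identity channel is non-merging, and so is every channel with no deterministic row.

\begin{theorem}\label{thm:det}
\emph{(a)} For $0<R<C^*$, an estimate of the form~\eqref{eq:main} holds for $\eps=\bar\eps_d$.

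\emph{(b)} For $0<R<C^*$ and non-merging $P_{Z|S}$, it also holds for $\eps=\eps_d$.

\emph{(c)} For every merging $P_{Z|S}$ there is a channel $W$ with $C^*>0$ and $\sigma=0$, but $C_d=0$.
\end{theorem}

Since $\rho(1,L)=(1-L/(\sigma+1))^+$, the two theorems give the following.

\begin{corollary}\label{cor:cap}
The capacities $C_s,\bar C_s,\bar C_d$ equal $C^*$ if there is no $1$-symmetrizer, and are zero otherwise. The same is true of $C_d$ when $P_{Z|S}$ is non-merging. With lists of fixed size $L$, these capacities are $C^*$ if $L>\sigma$, and zero otherwise.
\end{corollary}

The last result identifies the observation channels that make shared randomness unnecessary for every $W$.

\begin{theorem}\label{thm:rank}
If the rows $P_{Z|S}(\cdot|s)$, $s\in\mc S$, are linearly independent, then $C_d=C_s=C^*$ for every $W$. If they are dependent, there is a $W$ with $C^*\ge1/2$ and $C_d=C_s=0$.
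\end{theorem}

\noindent\emph{Remarks:}\\
1. We have $\ell/(\ell+1)\le\ell/2$ for integers $\ell\ge0$, with equality at $0$ and $1$. Hence $\rho(K,1)\le\sigma/(2K)$, with equality for $K\ge\sigma$.\\
2. In every case where~\eqref{eq:main} holds, any key size $K_n\to\infty$ therefore achieves $C^*$. If $\sigma\ge1$, no bounded key size gives a positive rate with unique decoding, and the $n^2$ key values used in~\cite{BJ} give optimal error $(1+o(1))\sigma/(2n^2)$.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
Two preliminary lemmas come before the converse and the achievability. From now on $\mc U$ is the set of maps $u:\mc Z\to\mc X$, and $P_U$ is uniform on $\mc U$. Put
\[
\tW(y|u,s)=\sum_zG\big((u(z),z),y\,|\,s\big).
\]
Let $G_Q$ and $\tW_Q$ be the averages of $G$ and $\tW$ over $s\sim Q$. For a channel $\kappa$ from $\mc Z$ to $\mc U$, let $\mu_{Q,\kappa}(s,z,u,y)=Q(s)\kappa(u|z)G((u(z),z),y|s)$. Let $f(Q,\kappa)$ be the value of $I(U;Y)-I(U;Z)=H(U|Z)-H(U|Y)$ under this law.

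\begin{lemma}\label{lem:minimax}
We have $\CGP(Q)=\max_\kappa f(Q,\kappa)$ and
\[
C^*=\min_{P_Z\in\mc P^Q(\mc Z)}\max_\kappa\min_{Q\in\mc Q(P_Z)}f(Q,\kappa)=\min_Q\CGP(Q).
\]
If $G_Q((x,z),y)$ does not depend on $x$ for some $Q$, then $C^*=0$.
\end{lemma}
\begin{IEEEproof}
Given an auxiliary variable $U'$ and a map $x(\cdot,\cdot)$, put $U=x(U',\cdot)\in\mc U$. Its conditional law given $Z$ does not depend on $Q$. The chain $U'\to(U,Z)\to Y$ is Markov, so $I(U';Y|U)\le I(U';Z|U)$. By the chain rule, replacing $U'$ by $U$ does not lower the objective, for any $Q$. Thus the maxima in~\eqref{eq:Cstar} and~\eqref{eq:CGP} may be taken over $\kappa$.

For fixed $\kappa$ and $Q\in\mc Q(P_Z)$, the law of $(U,Z)$ is fixed and $P_{Y|U}$ is affine in $Q$. So $f$ is convex in $Q$ on $\mc Q(P_Z)$. It is also concave in $\kappa$, as is known~\cite{GP,DYW}. Indeed,
\[
f(Q,\kappa)=\max_{q(\cdot|\cdot)}\sum_{z,u,y}G_Q\big((u(z),z),y\big)\,\kappa(u|z)\log\frac{q(u|y)}{\kappa(u|z)},
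\]
where $q$ ranges over channels from $\mc Y$ to $\mc U$, and the sum is jointly concave in $(\kappa,q)$. A continuous convex-concave function on a product of compact convex sets has equal max-min and min-max~\cite{Sion}. Exchanging the inner two operations gives $C^*=\min_Q\CGP(Q)$.

If $G_Q$ does not depend on $x$, then $U\to Z\to Y$ is Markov for every $\kappa$, so $\CGP(Q)=0$.
\end{IEEEproof}

Let $J$ be an $\ell$-symmetrizer and write $a_j=(x_j,z_j)$. The sum $\sum_yF_J$ does not depend on $x_0$. By symmetry it depends on none of the $x_j$. After scaling $J$ we may therefore assume that
\begin{equation}\label{eq:pi}
\sum_yF_J(a_0,\dots,a_\ell,y)=\sum_sJ(s,a_1,\dots,a_\ell)P_{Z|S}(z_0|s)=\pi(z_0,\dots,z_\ell)
\end{equation}
for a probability distribution $\pi$. Summing over $z_0$ shows that $\sum_sJ(s,a_1,\dots,a_\ell)$ is the marginal $\pi(z_1,\dots,z_\ell)$.

\begin{lemma}\label{lem:finite}
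If $C^*>0$, then $U$ and $Y$ are dependent under $P_U\tW_Q$ for every $Q$, and $\sigma<\infty$.
\end{lemma}
\begin{IEEEproof}
Suppose $\tW_Q(y|u)$ does not depend on $u$. Changing $u$ at a single $z$ shows that $G_Q$ does not depend on $x$, so $C^*=0$. This proves the first statement. By compactness, $I_0:=\min_QI(U;Y)>0$.

Given an $\ell$-symmetrizer, let $(U_0,\dots,U_\ell,Y)$ have the law
\[
|\mc U|^{-\ell-1}\sum_{z_0,\dots,z_\ell}F_J\big((u_0(z_0),z_0),\dots,(u_\ell(z_\ell),z_\ell),y\big).
\]
By~\eqref{eq:pi} the $U_j$ are independent and uniform. By~\eqref{eq:F} the pair $(U_0,Y)$ has law $P_U\tW_Q$ for some $Q$, and by symmetry so does each $(U_j,Y)$. Hence
\[
(\ell+1)I_0\le\sum_jI(U_j;Y)\le I(U_0,\dots,U_\ell;Y)\le\log|\mc Y|,
\]
which bounds $\ell$.
\end{IEEEproof}

\subsubsection{Converse}
First let $R>C^*$. We use the strong converse of Tyagi and Narayan~\cite[Theorem~2]{TN}. It states that on a finite channel with i.i.d.\ states known non-causally to the encoder, deterministic codes whose error is below a fixed $\epsilon<1$ for every message have limiting rate at most the Gel'fand--Pinsker capacity.

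Let $\mb S$ be i.i.d.\ with a law $Q$ that minimizes $\CGP$. This gives such a channel, with state $Z$ and capacity $C^*$. Suppose that, for infinitely many $n$, some code succeeds on it with average probability at least $\gamma>0$. Let the decoder output a random member of its list. Then fix the key and all other randomness of the code at their best values. The resulting deterministic code has average success probability at least $\gamma/L$. At least a fraction $\gamma/(2L)$ of its messages succeed with probability at least $\gamma/(2L)$. Keeping only these contradicts the cited theorem. With Lemma~\ref{lem:minimax}, this proves part~(a).

Now let $0<R<C^*$. We show that
\begin{equation}\label{eq:lower}
\bar\eps_s(n,R,K,L)\ge\rho(K,L)-\frac{\sigma}{2|\mc M|}.
\end{equation}
This is trivial for $\sigma=0$. Otherwise take a $\sigma$-symmetrizer $J$ satisfying~\eqref{eq:pi}, and any code. The jammer fixes key values $k_1,\dots,k_\sigma$, of which $\ell_k$ equal $k$. It draws independent uniform messages $M_1,\dots,M_\sigma$. It then draws $\mb S$ from
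\[
Q(\mb s|m_1,\dots,m_\sigma)=\sum_{\mb a_1,\dots,\mb a_\sigma}J^n(\mb s,\mb a_1,\dots,\mb a_\sigma)\prod_{j=1}^\sigma\Psi_{k_j}(\mb x_j|m_j,\mb z_j),
\]
where $\mb a_j=(\mb x_j,\mb z_j)$. This is a probability distribution: summing $J^n$ over $\mb s$ gives $\pi^n(\mb z_1,\dots,\mb z_\sigma)$, and the sums over the $\mb x_j$ and then the $\mb z_j$ give one.

Let $M_0$ be the true message, chosen uniformly. Given $\Theta=k_0$, the law of $(M_0,\dots,M_\sigma,\mb Y)$ is
\[
|\mc M|^{-\sigma-1}\sum_{\mb a_0,\dots,\mb a_\sigma}F_J^n(\mb a_0,\dots,\mb a_\sigma,\mb y)\prod_{j=0}^\sigma\Psi_{k_j}(\mb x_j|m_j,\mb z_j).
\]
Write $k=k_0$. This law is invariant under permutations of the $\ell_k+1$ messages $M_j$ with $k_j=k$. So each of them is equally likely to lie in $\phi_k(\mb Y)$. The number that do is at most $L$ plus the number of equal pairs among them. Taking expectations,
\[
(\ell_k+1)\,\bbP\big(M_0\in\phi_k(\mb Y)\mid\Theta=k\big)\le L+\binom{\ell_k+1}2\frac1{|\mc M|}.
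\]
As $\mb S$ is independent of $(M_0,\Theta)$, the average error is at least $\sum_kp(k)(1-L/(\ell_k+1))^+-\sigma/(2|\mc M|)$. Take a maximizer of~\eqref{eq:rho}. Over its $K$ cyclic shifts the sum has mean $\rho(K,L)$, so one of the shifts gives~\eqref{eq:lower}. The bound applies to all four errors, since $\bar\eps_s$ is the smallest.

\subsubsection{Achievability}
We need two lemmas, proved in the Appendix. The first is the direct part of~\cite[Theorem~1]{BJ} with an exponential error bound.

\begin{lemma}\label{lem:payload}
For $0<R'<C^*$ there are randomized codes of rate $R'$, with unique decoding, whose maximum error is exponentially small.
\end{lemma}

The second gives a list code whose false entries lie in a bounded set that is determined by the state.

\begin{lemma}\label{lem:header}
If $C^*>0$, there are $b\in\mathbb N$ and $\delta,\lambda>0$ with the following property. For all large $N$ and every set $\mc V$ with $b+2\le|\mc V|\le e^{\lambda N}$, there are words $\mb u_v\in\mc U^N$ for $v\in\mc V$, lists $\mc L(\mb y)\subseteq\mc V$, and sets $B(\mb s')\subseteq\mc V$ of size at most $b$ for $\mb s'\in\mc S^N$, such that the following holds.

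Let the state be $\mb s$, and let $\mb s'$ be a fixed sequence that differs from $\mb s$ in at most $\delta N$ places. Let the encoder choose $V\in\mc V$ by any random rule, which may depend on $\mb Z$, and send $X_i=u_{V,i}(Z_i)$. Then, with probability at least $1-e^{-\lambda N}$,
\begin{equation}\label{eq:header}
V\in B(\mb s')\qquad\text{or}\qquad V\in\mc L(\mb Y)\subseteq\{V\}\cup B(\mb s').
\end{equation}
\end{lemma}

The integer $\sigma$ enters through the set
\[
\mc F=\big\{|\mc X|^{-1}F_J:\ J\in\mc P(\mc S\times\mc A^{\sigma+1})\big\}\subseteq\mc P(\mc A^{\sigma+2}\times\mc Y),
\]
with $F_J$ given by~\eqref{eq:F}. This set is compact and convex. As there is no $(\sigma+1)$-symmetrizer, it is disjoint from the compact set of distributions that are symmetric in the $\mc A$-coordinates. Fix $\eta>0$ smaller than the distance between the two sets.

\smallskip\noindent\emph{Code design:}
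\begin{itemize}
\item Fix $R<R'<C^*$. Choose $\alpha>0$ with $(1-2\alpha)R'\ge R$, and then $0<\beta\le\alpha$ with $\beta\ln(|\mc A|2^{b+2})<\lambda\alpha$. Split the block into a \emph{pilot} of length $n_1=\lfloor\beta n\rfloor$, a \emph{header} of length $n_2=\lfloor\alpha n\rfloor$, and a \emph{payload} of length $n_3=n-n_1-n_2$. Superscripts $(1),(2),(3)$ denote these parts. Put $D=2^{n_1}$.

\item We may assume $K\le D$. Otherwise use only $D$ key values; then $\rho(D,L)\le\sigma/D$ is exponentially small. The key is uniform on $\mathbb Z_K$.

\item Draw $D$ deterministic payload codes independently from the code of Lemma~\ref{lem:payload}, at length $n_3$. Index them by a \emph{seed} $\omega\in[D]$. By~\eqref{eq:H1} and a union bound over $(m,\mb s^{(3)})$, we can fix them so that the error under a uniform seed is exponentially small for every $(m,\mb s^{(3)})$.

\item Let $q=(\sigma+1)!$ and $\Gamma=\mathbb Z_K\times\mathbb Z_q$. A header is an element
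\[
v=(\mb a,\omega,\xi,\mb w)\in\mc V:=\mc A^{n_1}\times[D]\times\Gamma\times[D]^b .
\]
We call $\mb a=\mb a(v)$ its \emph{report}, $\omega$ its seed, and $\mb w$ its \emph{veto list}. For large $n$ we have $b+2\le|\mc V|\le q(|\mc A|2^{b+2})^{n_1}\le e^{\lambda n_2}$. Apply Lemma~\ref{lem:header} with $N=n_2$, and fix a total order on $\mc V$.

\item A \emph{mask} $h:[D]\to\Gamma$ will be chosen below. The \emph{tag} of $v$ is $\xi+h(\omega)$. Its two components are the \emph{label} and the \emph{ticket} of $v$.

\item For each $z$ fix a state $\hat s(z)$ that maximizes $P_{Z|S}(z|s)$. Apply $\hat s$ to sequences letter by letter.
\end{itemize}

\noindent\emph{Encoder operations:}
\begin{itemize}
\item The encoder sends an i.i.d.\ uniform pilot $\mb X^{(1)}$, independent of $\mb Z$. Its report is $\mb A=(\mb X^{(1)},\mb Z^{(1)})$.
\item Given key $k$, it independently draws a uniform seed $\Omega$ and a uniform ticket $\tau\in\mathbb Z_q$. It sets $\Xi=(k,\tau)-h(\Omega)$.
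\item By a fixed rule, it forms a veto list $\mb w$ that contains the seeds of all members of $B(\hat s(\mb Z^{(2)}))$.
\item It sends $V=(\mb A,\Omega,\Xi,\mb w)$ with the code of Lemma~\ref{lem:header}, and the message with payload code $\Omega$.
\end{itemize}

\noindent\emph{Decoder operations:}
\begin{itemize}
\item The decoder forms $\mc L=\mc L(\mb y^{(2)})$. A header $v\in\mc L$ \emph{passes} if, for every ordered tuple of distinct $v_1,\dots,v_{\sigma+1}\in\mc L\setminus\{v\}$, the joint type of $(\mb a(v),\mb a(v_1),\dots,\mb a(v_{\sigma+1}),\mb y^{(1)})$ is within $\eta$ of $\mc F$.
\item A header \emph{survives} if it passes and its seed is on the veto list of no other member of $\mc L$.
\item Given key $k$, let $r$ be the number of survivors with label $k$. If $r=0$, the output is empty. Otherwise number these survivors $0,\dots,r-1$ in increasing order. Let $i$ be the sum of their tickets modulo $r$. \emph{Select} those numbered $i,i+1,\dots,i+\min(L,r)-1$ modulo $r$.
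\item For each selected header, decode $\mb y^{(3)}$ with the payload code named by its seed. Output the resulting messages.
\end{itemize}

\noindent\emph{Error analysis:}

The first claim shows in particular that $r$ divides $q$, so the sum of tickets modulo $r$ is well defined.

\begin{claim}\label{cl:few}
At most $\sigma+1$ headers pass.
\end{claim}
\begin{IEEEproof}
Suppose $\sigma+2$ headers pass. For each ordering of them, the joint type of their reports and $\mb y^{(1)}$ is within $\eta$ of $\mc F$. By convexity, so is the average over all orderings. That average is symmetric, contrary to the choice of $\eta$.
\end{IEEEproof}

Let $E(\mb s')$ be the event that $V\notin B(\mb s')$, that $V$ survives, and that $\mc L\subseteq\{V\}\cup B(\mb s')$. Let $E_0$ be the event that the payload code $\Omega$ decodes $\mb Y^{(3)}$ correctly.

\begin{claim}\label{cl:good}
There is $c_1>0$ such that the following holds for large $n$. Fix any mask, message, key value and state $\mb s$, and any $\mb s'$ that differs from $\mb s^{(2)}$ in at most $\delta n_2$ places. Then $\bbP(E(\mb s')\cap E_0)\ge1-e^{-c_1n}$.
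\end{claim}
\begin{IEEEproof}
We exclude four events, each of exponentially small probability.

(i) $E_0$ fails. This is unlikely because $\Omega$ is uniform and independent of $\mb Z$.

(ii) $\Omega$ is the seed of a member of $B(\mb s')$, or is on the veto list of one. This has probability at most $b(b+1)/D$.

(iii) The conclusion~\eqref{eq:header} fails. This has probability at most $e^{-\lambda n_2}$.

(iv) For some $v_1,\dots,v_{\sigma+1}\in B(\mb s')$, the joint type of $(\mb A,\mb a(v_1),\dots,\mb a(v_{\sigma+1}),\mb Y^{(1)})$ is farther than $\eta$ from $\mc F$. For a fixed tuple the letters are independent across time. The expected type is $|\mc X|^{-1}F_J\in\mc F$, where $J$ is the joint type of $(\mb s^{(1)},\mb a(v_1),\dots,\mb a(v_{\sigma+1}))$. Now use~\eqref{eq:H2} and a union bound over at most $b^{\sigma+1}$ tuples.

Outside (ii) we have $V\notin B(\mb s')$. Outside (iii) it follows that $V\in\mc L\subseteq\{V\}\cup B(\mb s')$. Then $V$ passes by the exclusion of (iv), and is not vetoed by the exclusion of (ii).
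\end{IEEEproof}

Which false headers survive may depend on $V$. We choose the mask so that this is almost independent of the tag of $V$.

Fix $\mb s$ and put $E=E(\mb s^{(2)})$. On $E$, define the \emph{pattern} $\chi$ as the pair of sets of survivors that precede and follow $V$ in the order of $\mc V$. These are disjoint subsets of $B(\mb s^{(2)})$, of total size at most $\sigma$ by Claim~\ref{cl:few}. There are at most $3^b$ patterns. Let $\Phi_{\mb s}(\chi|\omega,\xi)$ be the probability that $E$ occurs with pattern $\chi$ when the encoder uses $(\Omega,\Xi)=(\omega,\xi)$. This number does not depend on the message, the key or the mask, because survival is defined without them. Let $\bar\Phi_{\mb s}(\chi)$ be its average over all $(\omega,\xi)$.

Draw the values $h(\omega)$ independently and uniformly. For fixed $t\in\Gamma$, the numbers $\Phi_{\mb s}(\chi|\omega,t-h(\omega))$ are then independent over $\omega$. Apply~\eqref{eq:H1} and a union bound over at most $|\mc S|^n3^bDq$ triples $(\mb s,\chi,t)$. We obtain a mask for which
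\begin{equation}\label{eq:mask}
\bbP(E,\chi\mid V\text{ has tag }t)=\frac1D\sum_\omega\Phi_{\mb s}\big(\chi|\omega,t-h(\omega)\big)\ge\bar\Phi_{\mb s}(\chi)-D^{-1/3}
\end{equation}
for all $\mb s,\chi,t$. Fix this mask.

On $E$, whether $V$ is selected is determined by $\chi$ and the tag $(k,\tau)$ of $V$. Let $\ell_k$ be the number of headers in $\chi$ with label $k$. Given $\chi$ and $k$, we have $r=\ell_k+1$, and the position of $V$ among the $r$ headers is fixed. As $\tau$ ranges over $\mathbb Z_q$, the index $i$ takes each value modulo $r$ equally often. So the fraction of tags for which $V$ is selected is
\[
\frac1K\sum_k\min\Big(1,\frac L{\ell_k+1}\Big)\ge1-\rho(K,L).
\]
The inequality holds because $\sum_k\ell_k\le\sigma$ and the summands in~\eqref{eq:rho} are non-decreasing in $\ell_k$.

The tag of $V$ is uniform and independent of $\Omega$. Hence $(\Omega,\Xi)$ is uniform and $\sum_\chi\bar\Phi_{\mb s}(\chi)=\bbP(E)$. Now~\eqref{eq:mask} gives
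\[
\bbP(V\text{ is selected})\ge(1-\rho(K,L))\,\bbP(E)-3^bD^{-1/3}.
\]
Decoding succeeds if $V$ is selected and $E_0$ occurs. By Claim~\ref{cl:good},
\begin{equation}\label{eq:upper}
P_e(m,\mb s)\le\rho(K,L)+2e^{-c_1n}+3^bD^{-1/3}\qquad\text{for all }m,\mb s.
\end{equation}
No constant in the argument depends on $K$ or $L$. Together with~\eqref{eq:lower}, this proves part~(b).\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:det}}
The lower bound is~\eqref{eq:lower}. For the upper bounds we keep the key and the decoders just constructed, and change only the encoder.

\smallskip\noindent\emph{Part (a):}
Draw a codeword $\psi_k(m,\mb z)$ from $\Psi_k(\cdot|m,\mb z)$, independently for every $(k,m,\mb z)$. For fixed $\mb s$, the error of the resulting code, averaged over messages, is
\[
\sum_{k,m,\mb z}\frac{p(k)P^n_{Z|S}(\mb z|\mb s)}{|\mc M|}\,\err\big(k,m,\psi_k(m,\mb z),\mb s\big).
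\]
The weights are at most $1/|\mc M|$, and the mean is bounded by~\eqref{eq:upper}. By~\eqref{eq:H1} and a union bound over $\mb s$, some draw exceeds that bound by at most $|\mc M|^{-1/3}$ for every $\mb s$.

\smallskip\noindent\emph{Part (b):}
For a single message, the weights $p(k)P^n_{Z|S}(\mb z|\mb s)$ need not be small. Call $(\mb s,\mb z)$ \emph{heavy} if $P^n_{Z|S}(\mb z|\mb s)>e^{-\nu n}$, where $\nu>0$ is chosen below. We show that the veto makes the error on heavy pairs negligible.

Let $\theta\in(0,1)$ be at least as large as every entry of $P_{Z|S}$ other than $1$. Since $P_{Z|S}$ is non-merging, $P_{Z|S}(z|s)=1$ forces $s=\hat s(z)$. Thus each position with $s_i\ne\hat s(z_i)$ contributes a factor at most $\theta$ to $P^n_{Z|S}(\mb z|\mb s)$. A heavy pair has at most $\nu n/\ln(1/\theta)$ such positions. So each $\mb z$ belongs to at most $e^{g(\nu)n}$ heavy pairs, where $g(\nu)\to0$ as $\nu\to0$. Choose $\nu$ with
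\[
\nu/\ln(1/\theta)<\delta\alpha,\qquad 3\nu+g(\nu)\le c_1 .
\]

Fix $k$, $m$ and a heavy pair $(\mb s,\mb z)$. For large $n$, Claim~\ref{cl:good} applies with the fixed sequence $\mb s'=\hat s(\mb z^{(2)})$. Suppose that $\mb Z=\mb z$ and $E(\mb s')$ occurs. Every member of $\mc L$ other than $V$ then lies in $B(\mb s')$, so $V$ vetoes it. Hence $V$ is the only survivor and is selected. If $E_0$ also occurs, decoding succeeds. Dividing the bound of Claim~\ref{cl:good} by $\bbP(\mb Z=\mb z)>e^{-\nu n}$ gives
\begin{equation}\label{eq:heavy}
\sum_{\mb x}\Psi_k(\mb x|m,\mb z)\,\err(k,m,\mb x,\mb s)\le e^{(\nu-c_1)n}.
\end{equation}

Call $\mb x$ \emph{safe} for $(k,m,\mb z)$ if $\err(k,m,\mb x,\mb s)\le e^{-\nu n}$ for every $\mb s$ with $(\mb s,\mb z)$ heavy. By~\eqref{eq:heavy}, Markov's inequality and a union bound, the unsafe words have probability at most $e^{(2\nu+g(\nu)-c_1)n}\le e^{-\nu n}$ under $\Psi_k(\cdot|m,\mb z)$. Let $\Psi'_k(\cdot|m,\mb z)$ be this law conditioned on the safe words. Replacing $\Psi$ by $\Psi'$ raises each $P_e(m,\mb s)$ by at most $e^{-\nu n}$.

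Now draw the codewords $\psi_k(m,\mb z)$ independently from $\Psi'$. Fix $(m,\mb s)$ and consider the sum~\eqref{eq:Pe} for the resulting code. The heavy pairs contribute at most $e^{-\nu n}$, since all codewords are safe. The remaining terms are independent and have weights at most $e^{-\nu n}$. Their total mean is at most the right side of~\eqref{eq:upper} plus $e^{-\nu n}$. By~\eqref{eq:H1}, their sum exceeds its mean by more than $e^{-\nu n/3}$ with probability at most $2\exp(-2e^{\nu n/3})$. A union bound over the $|\mc M||\mc S|^n$ pairs $(m,\mb s)$ gives the required deterministic encoder.

\smallskip\noindent\emph{Part (c):}
We use the following sufficient condition for $\sigma=0$:
\begin{equation}\label{eq:test}
\text{for each }(s,a_1)\text{ there is }(a_0,y)\text{ with }G(a_0,y|s)>0\text{ and }\max_{s'}G(a_1,y|s')=0.
\end{equation}
Indeed, a $1$-symmetrizer would satisfy $J(s,a_1)G(a_0,y|s)\le F_J(a_0,a_1,y)=F_J(a_1,a_0,y)=0$, and so would vanish identically.

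Let $s_0\ne s_1$ both yield the observation $z^*$ with probability one. We embed a standard ternary AVC (cf.~\cite{CN}). Take $\mc X=\mathbb Z_3$. In state $s_i$ the output is $x+i\bmod3$. In any other state $s$ it is the pair $(x,s)$, a symbol outside $\mathbb Z_3$. For a uniform input independent of $Z$ we have $H(X|Y)\le1$, so $C^*\ge\log3-1>0$.

To check~\eqref{eq:test}, take any $z_0$ with $P_{Z|S}(z_0|s)>0$. If $s=s_i$, take $x_0=x_1+2-i$ and $y=x_1+2$. Otherwise take $x_0\ne x_1$ and $y=(x_0,s)$. In both cases the input $x_1$ cannot produce $y$. Thus $\sigma=0$.

For states in $\{s_0,s_1\}^n$ the observation is constant, so a keyless deterministic encoder has one codeword per message. Any two elements of $\mathbb Z_3$ differ by $0$ or $\pm1$. Hence any two codewords can be driven to the same output by suitable states. The maximum error is $1$, and $C_d=0$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:rank}}
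Let the rows be independent, and suppose $J$ is a $1$-symmetrizer. By~\eqref{eq:pi}, the vector $\sum_sJ(s,a_1)P_{Z|S}(\cdot|s)$ does not depend on $x_1$. By independence of the rows, neither does $J(s,a_1)$. So $F_J$ does not depend on $x_1$, and by symmetry it does not depend on $x_0$. Choose $a_1$ with $J(\cdot,a_1)\ne0$, and let $Q$ be proportional to $J(\cdot,a_1)$. Then $G_Q$ does not depend on $x$, and Lemma~\ref{lem:minimax} gives $C^*=0$. Thus either $\sigma=0$ or $C^*=0$. Independent rows are distinct, so $P_{Z|S}$ is non-merging. In either case Corollary~\ref{cor:cap} gives $C_d=C_s=C^*$.

Now suppose the rows satisfy a non-trivial linear relation. Its coefficients sum to zero. Their positive and negative parts, normalized, are distributions $Q_0,Q_1$ with disjoint supports that induce the same $P_Z$. Let $\iota(s)$ be the indicator of the support of $Q_1$. Take $\mc X=\{0,1\}$ and $Y=X+\iota(S)$, with integer addition. For $J(s,(x_1,z_1))=P_Z(z_1)Q_{x_1}(s)$ we get
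\[
F_J(a_0,a_1,y)=P_Z(z_0)P_Z(z_1)\mb 1_{\{y=x_0+x_1\}},
\]
which is symmetric. So $C_d=C_s=0$. For a uniform input independent of $Z$, the output determines $X$ unless $Y=1$, and $\bbP(Y=1)=1/2$. Hence $C^*\ge1/2$.\hfill$\blacksquare$

\section{Discussion and Conclusion}\label{sec:disc}
The two extreme observation channels connect our results with the classical ones.

\emph{Full state-myopicity:}
Suppose $P_{Z|S}(z|s)=P_Z(z)$. Summing a normalized $\ell$-symmetrizer over $z_1,\dots,z_\ell$ gives a channel $J'(s|x_1,\dots,x_\ell)$ for which $\sum_sJ'(s|x_1,\dots,x_\ell)W(y|x_0,s)$ is symmetric. Conversely, multiplying such a channel by $\prod_{j=1}^\ell P_Z(z_j)$ gives an $\ell$-symmetrizer. So $\sigma$ is the symmetrizability of~\cite{BNP,Hughes}, and Corollary~\ref{cor:cap} returns the unconstrained capacity theorems of~\cite{CN,BNP,Hughes}. For a classical AVC with $\sigma\ge1$, Remark~1 also sharpens the bounds of~\cite{BN}. At any rate in $(0,C^*)$, the least fixed key size with limiting average error at most $\epsilon\in(0,1/2)$ is $\lceil\sigma/(2\epsilon)\rceil$. (For $K<\sigma$ one has $\rho(K,1)\ge1/2$.)

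\emph{Zero state-myopicity:}
For $Z=S$, Theorem~\ref{thm:rank} gives Ahlswede's equality $C_d=C_r$~\cite{A86}. The theorem shows that this equality depends on the rank of the observation channel and not on its accuracy. For example, take the binary adder $Y=X+S$, with $S$ observed through a binary symmetric channel. Then $C_d=C^*\ge1/2$ for every crossover probability other than $1/2$, while $C_d=0$ at $1/2$.

\emph{Partial state-myopicity:}
The strategy channel $\tW$ can be symmetrizable in the classical sense although $C_s=C^*>0$. Take $\mc X=\mc Z=\{0,1\}$ and states $s=(z,u')\in\mc Z\times\mc U$, of which the encoder sees $z$. The channel draws a uniform bit $z'$ and outputs the unordered pair $\{(x,z),(u'(z'),z')\}$. If the encoder uses strategy $u$ and the jammer uses $(z,u')$ with $z$ uniform, the output law is symmetric in $u$ and $u'$. So $\tW$ is symmetrizable.

Nevertheless~\eqref{eq:test} holds. Given $s=(z,u')$ and $a_1$, choose $a_0=(x_0,z)\ne a_1$ and $z'\ne z_1$. The output $y=\{a_0,(u'(z'),z')\}$ does not contain $a_1$, so $G(a_1,y|s')=0$ for all $s'$. Hence $\sigma=0$. The output determines $x+u'(z')$, so $C^*\ge1/2$ as in the proof of Theorem~\ref{thm:rank}.

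Several questions remain. For merging observation channels we have not determined $C_d$, and Theorem~\ref{thm:det}(c) shows that Corollary~\ref{cor:cap} does not extend to it. We have also not treated the rate $R=C^*$, cost constraints, or continuous alphabets.

\appendices
\section{Proofs of the Coding Lemmas}
\subsection{Proof of Lemma~\ref{lem:payload}}
As in~\cite{BJ}, we use one Gel'fand--Pinsker code for each type of $\mb z$. Put $\epsilon=(C^*-R')/3$. We write $\mathrm{poly}(n)$ for polynomial factors that depend only on the alphabets, and use the standard bounds on type classes~\cite[Ch.~2]{CK}. Hoffman's error bound for linear systems~\cite{Hoffman} gives a constant $c_H$, depending only on $P_{Z|S}$, such that
\begin{equation}\label{eq:hoffman}
\min_{\hat Q\in\mc Q(\hat P)}\|Q-\hat Q\|\le c_H\big\|[QP_{Z|S}]_Z-\hat P\big\|\qquad\text{for all }Q\in\mc P(\mc S),\ \hat P\in\mc P^Q(\mc Z).
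\end{equation}

\noindent\emph{Code construction:}
For each type $P$ of sequences in $\mc Z^n$, let $\hat P$ be a nearest point of $\mc P^Q(\mc Z)$. By Lemma~\ref{lem:minimax} there is $\hat\kappa_P$ with $f(Q,\hat\kappa_P)\ge C^*$ for all $Q\in\mc Q(\hat P)$. Round it to a channel $\kappa_P$ such that $P\kappa_P$ is a joint type and $\|P\kappa_P-P\hat\kappa_P\|\le|\mc U||\mc Z|/n$. Let $H_P$ be $H(U|Z)$ under $P\kappa_P$. Independently for all $P$, $m$ and $\mb u\in\mc U^n$, put $\mb u$ in the bin $\mc B(P,m)$ with probability $\min(1,2^{-n(H_P-\epsilon)})$.

\smallskip\noindent\emph{Encoding:}
Let $P=T_{\mb z}$ and $\mc T(\mb z)=\{\mb u:T_{\mb z,\mb u}=P\kappa_P\}$. Choose $\mb u$ uniformly from $\mc B(P,m)\cap\mc T(\mb z)$ and send $x_i=u_i(z_i)$. If this set is empty, send a fixed word. The uniform choices are included in the shared randomness.

\smallskip\noindent\emph{Decoding:}
Let $\hat H(\mb u|\mb y)$ denote empirical conditional entropy. Output $m'$ if it is the only message for which some $P'$ and some $\mb u'\in\mc B(P',m')$ satisfy $\hat H(\mb u'|\mb y)\le H_{P'}-R'-2\epsilon$.

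\smallskip\noindent\emph{Probability of error:}
Fix $m$ and $\mb s$, and let $Q=T_{\mb s}$. The bins of wrong messages are independent of $\mb Y$. For each $\mb y$ and $t$, at most $\mathrm{poly}(n)2^{nt}$ words have $\hat H(\mb u'|\mb y)\le t$. So some wrong message meets the decoding condition with probability at most
\[
\sum_{P'}2^{nR'}\,\mathrm{poly}(n)\,2^{n(H_{P'}-R'-2\epsilon)}\,2^{-n(H_{P'}-\epsilon)}\le\mathrm{poly}(n)\,2^{-n\epsilon}.
\]

Since $|\mc T(\mb z)|\ge2^{nH_P}/\mathrm{poly}(n)$, the encoder finds no word with probability at most $\exp(-2^{n\epsilon}/\mathrm{poly}(n))$. Otherwise, by symmetry, the chosen word $\mb U$ is uniform on $\mc T(\mb z)$. Every $\mb u\in\mc T(\mb z)$ has $\kappa_P^n(\mb u|\mb z)=2^{-nH_P}$. So this uniform law is at most $\mathrm{poly}(n)\,\kappa_P^n(\cdot|\mb z)$.

If $\mb U$ were the output of the DMC $\kappa_P$, for a fixed $P$, the letters $(s_i,Z_i,U_i,Y_i)$ would be independent with expected type $\mu_{Q,\kappa_P}$. Fix $\gamma>0$, apply~\eqref{eq:H2}, and sum over $P$. Outside an event of exponentially small probability, the actual joint type $T$ of $(\mb s,\mb Z,\mb U,\mb Y)$ is within $\gamma$ of $\mu_{Q,\kappa_P}$, where $P=T_{\mb Z}$.

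In that case $\|P-[QP_{Z|S}]_Z\|\le\gamma$, and therefore $\|\hat P-[QP_{Z|S}]_Z\|\le2\gamma$. By~\eqref{eq:hoffman} there is $\hat Q\in\mc Q(\hat P)$ with $\|Q-\hat Q\|\le2c_H\gamma$. Also $\|\mu_{Q,\kappa_P}-\mu_{Q,\hat\kappa_P}\|\le2\gamma+|\mc U||\mc Z|/n$. Hence
\[
\|T-\mu_{\hat Q,\hat\kappa_P}\|\le(3+2c_H)\gamma+|\mc U||\mc Z|/n.
\]
The function $H(U|Z)-H(U|Y)$ is uniformly continuous in the joint law. For small $\gamma$ and large $n$, it follows that
\[
H_P-\hat H(\mb U|\mb Y)\ge f(\hat Q,\hat\kappa_P)-\epsilon\ge R'+2\epsilon .
\]
So the true message meets the decoding condition. All bounds are uniform in $(m,\mb s)$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:header}}
For $P\in\mc P(\mc U\times\mc Y)$ put $\Delta(P)=\|P-P_U\times[P]_Y\|$. Then $|\Delta(P)-\Delta(P')|\le2\|P-P'\|$. By Lemma~\ref{lem:finite} and compactness, $\Delta_0:=\min_Q\Delta(P_U\tW_Q)>0$. Set $\delta=\Delta_0/20$ and $\lambda=\delta^2/8$. Fix an integer $j>\lambda^{-1}\ln|\mc S|$ and put $b=2j$. Below, $c_0$ depends only on the alphabets.

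\smallskip\noindent\emph{Code construction:}
Draw all letters of all words $\mb u_v$ independently from $P_U$. Call a pair $\{v,v'\}$ of distinct elements \emph{bad for $\mb s'$} if
\[
\|T_{\mb u_v,\mb u_{v'},\mb s'}-P_U\times P_U\times T_{\mb s'}\|>\delta .
\]
By~\eqref{eq:H2} this has probability at most $c_0e^{-4\lambda N}$. Disjoint pairs are bad independently. So the probability that some $\mb s'$ has $j$ disjoint bad pairs is at most
\[
|\mc S|^N\big(|\mc V|^2c_0e^{-4\lambda N}\big)^j\le|\mc S|^Ne^{-j\lambda N}<1
\]
for large $N$. Fix words for which this does not happen. Let $B(\mb s')$ be the union of a maximal family of disjoint pairs that are bad for $\mb s'$. Then $|B(\mb s')|\le b$, and every bad pair meets $B(\mb s')$.

\smallskip\noindent\emph{Decoding:}
Let $\mc L(\mb y)=\{v:\Delta(T_{\mb u_v,\mb y})>\Delta_0/2\}$.

\smallskip\noindent\emph{Probability of error:}
Take $\mb s$ and $\mb s'$ as in the lemma, and let $Q=T_{\mb s'}$. First suppose a fixed $v\notin B(\mb s')$ is sent. The outputs are then independent, with laws $\tW(\cdot|u_{v,i},s_i)$. Let $v'\notin B(\mb s')\cup\{v\}$; at least one such $v'$ exists because $|\mc V|\ge b+2$. Changing $\delta N$ letters moves a type by at most $2\delta$. So $T_{\mb u_v,\mb u_{v'},\mb s}$ is within $3\delta$ of $P_U\times P_U\times Q$.

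By~\eqref{eq:H2}, except with probability $c_0e^{-4\lambda N}$, the type $T_{\mb u_v,\mb u_{v'},\mb Y}$ is within $4\delta$ of $P_U(u)P_U(u')\tW_Q(y|u)$. In that case
\[
\Delta(T_{\mb u_v,\mb Y})\ge\Delta_0-8\delta>\Delta_0/2,\qquad\Delta(T_{\mb u_{v'},\mb Y})\le8\delta<\Delta_0/2 .
\]
By a union bound over $v'$, the conclusion~\eqref{eq:header} fails for this $v$ with probability at most $|\mc V|c_0e^{-4\lambda N}$. For $v\in B(\mb s')$ it cannot fail.

Finally let $V$ depend on $\mb Z$. Given $(V,\mb Z)=(v,\mb z)$, the law of $\mb Y$ is the same as when $v$ is fixed in advance and $\mb z$ is observed. Moreover $\bbP(V=v,\mb Z=\mb z)\le P^N_{Z|S}(\mb z|\mb s)$. So the failure probability is at most the sum over $v$ of the bounds just obtained. This sum is at most $|\mc V|^2c_0e^{-4\lambda N}\le e^{-\lambda N}$ for large $N$.\hfill$\blacksquare$

\end{document}
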